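# An Exact Error Floor for Calibrated Computation-Aware Gaussian Processes, and How to Remove It

Claude

*Autonomous unpublished manuscript*

## Abstract

Computation-aware Gaussian processes built on Gauss–Seidel sweeps (CAGP-GS) are calibrated, but calibration does not say how accurate they are or how many sweeps they need. We settle both questions for random designs and kernels with constant diagonal, assuming only that the exact posterior variance $\beta_d$ decays polynomially in the number $d$ of observations. After $m$ sweeps the covariance is asymptotically $c_m$ times the *prior* covariance. The constant $c_m\asymp m^{-1/2}$ is explicit, and depends on neither the shape of the kernel nor the design. This law holds from $m=1$ up to $m=o(\beta_d^{-2})$, and in that range credible sets have asymptotically exact frequentist coverage for every function in the reproducing kernel Hilbert space. Order $\beta_d^{-2}$ sweeps are necessary and sufficient to reach the accuracy of the exact posterior, which for common Matérn kernels costs more than a Cholesky factorisation. Finally, averaging the iterates within sweeps removes the floor and preserves calibration. The expected variance is then within a factor $1+O(1/m+\beta_d^{1/3})$ of that of the exact posterior.

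## 1 INTRODUCTION

Exact Gaussian process (GP) regression on $d$ observations takes $O(d^3)$ operations. Computation-aware GPs (CAGPs; Wenger et al., 2022) stop an iterative solver early and enlarge the covariance to account for the work left undone. With conjugate gradients (CAGP-CG) the enlargement is often far too large. Hegde, Adil and Cockayne (2025) showed that Gauss–Seidel sweeps give a CAGP, called CAGP-GS, that is exactly calibrated under the prior.

Calibration means that the reported covariance is the covariance of the error. It does not mean that the error is small. The experiments of Hegde et al. leave three questions open.

1. Why is CAGP-GS so accurate after very few sweeps?
2. Why does it then slow down, and how many sweeps does it need to match the exact posterior?
3. Why does it appear calibrated on held-out data that were not drawn from the prior?

One limit theorem bears on all three. For a kernel of unit amplitude and noise variance $\sigma^2$, the covariance after $m$ sweeps satisfies

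$$\tilde k_m(x,x')\approx c_m\,k(x,x'),\qquad c_1=\frac{\sigma^2}{1+2\sigma^2},\qquad c_m\sim\frac{\sigma}{\sqrt{4\pi(1+\sigma^2)m}},$$

until $c_m$ falls to the level of the exact posterior variance. The first sweep already makes the bias negligible. What remains is observation noise, which the solver reshapes into a scaled draw from the prior and then removes very slowly.

### 1.1 Contributions

- We find the exact large-data limit of CAGP-GS, over the whole range of $m$ in which computational uncertainty dominates (Theorem 2).
- We determine its worst-case expected variance up to constants for all $m$ and $d$, with no logarithmic factors (Theorem 3). For Matérn-$\nu$ kernels in $n$ dimensions, order $d^{4\nu/(2\nu+n)}$ sweeps are necessary and sufficient for the optimal rate (Corollary 6).
- We prove asymptotic calibration for fixed functions and for misspecified priors (Corollary 4).
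- We give a calibrated variant of the same complexity that attains the optimal rate in one sweep. It is asymptotically as accurate as the exact posterior whenever $m\to\infty$, however slowly (Theorem 5).

### 1.2 Structure of the Paper

Section 2 fixes notation and reviews earlier work. Section 3 analyses CAGP-GS, and Section 4 introduces the averaged method. Section 5 specialises both to Matérn kernels, and Section 6 discusses limitations. All proofs are in the supplementary material.

## 2 BACKGROUND

### 2.1 GP Regression

Let $f\sim\mathcal{GP}(0,k)$ on a set $\mathcal X$. We observe $y=f(X)+\zeta$ at $X=(x_1,\dots,x_d)$, where $\zeta\sim\mathcal N(0,\sigma^2I)$ and $\sigma>0$ is fixed. Put $K=k(X,X)$, $G=K+\sigma^2I$ and $k_x=k(X,x)$. The exact posterior has mean $k_x^\top G^{-1}y$ and covariance $\bar k(x,x')=k(x,x')-k_x^\top G^{-1}k_{x'}$.

### 2.2 Computation-Aware GPs

Suppose that a solver for $Gv=y$ returns $Ny$, where $N$ does not depend on $y$. The associated CAGP has mean $\tilde f(x)=w(x)^\top y$, with weights $w(x)=N^\top k_x$, and covariance

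$$\tilde k(x,x')=k(x,x')-k_x^\top\big(N+N^\top-NGN^\top\big)k_{x'}.\tag{1}$$

Given $X$, the error $\tilde f-f$ is a centred GP with covariance (1), so the CAGP is calibrated (Hegde et al., 2025; Hegde, Pförtner and Cockayne, 2026). The covariance is the sum of a bias part and a noise part $\sigma^2w(x)^\top w(x')$.

### 2.3 Gauss–Seidel

Let $L$ be the lower triangle of $G$, including the diagonal. A sweep is the update $v_{l+1}=v_l+L^{-1}(y-Gv_l)$, started at $v_0=0$. CAGP-GS uses the probabilistic version of this iteration due to Cockayne et al. (2021). After $m$ sweeps it is the CAGP above with

$$N=(I-M^m)G^{-1},\qquad M=I-L^{-1}G.$$

We write $\tilde f_m$, $\tilde k_m$ and $w_m$ for its mean, covariance and weights.

### 2.4 Existing Convergence Theory

Stankewitz and Szabó (2024) obtain optimal contraction rates for CAGPs based on conjugate gradients and Lanczos iterations. For kernels of finite smoothness their iteration counts grow polynomially in $d$. Their low-rank arguments do not cover CAGP-GS, whose covariance downdate has full rank after one sweep.

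For Gauss–Seidel, Oswald (1994) and Oswald and Zhou (2017) bound the contraction factor in the energy norm. Sun and Ye (2021) show that a cyclic order can be $d^2$ times slower than a random one, using the Gram matrix of the constant kernel. Random sampling, greedy selection and reshuffling avoid this example (Leventhal and Lewis, 2010; Wu et al., 2024; Lee and Wright, 2019; see also arXiv:2612.09654). These results concern the linear system. They do not identify the prediction error at a given number of sweeps.

A single sweep is one pass of the least mean squares algorithm. Our $c_1$ agrees with the steady-state error given by the energy conservation argument for adaptive filters (Yousef and Sayed, 2001). Berthier et al. (2020) analyse a single noiseless pass in a kernel setting. Later sweeps reuse the same points in the same order, so these one-pass arguments no longer apply directly.

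## 3 THE LARGE-DATA LIMIT OF CAGP-GS

We measure the accuracy of the exact posterior by

$$\beta_d=\sup_{x\in\mathcal X}\mathbb E\,\bar k(x,x),$$

where the expectation is over the design.

**Assumption 1.**

(i) The points $x_1,\dots,x_d$ are independent draws from a distribution $P$. The kernel is measurable, its reproducing kernel Hilbert space $\mathcal H$ is separable, and $k(x,x)=1$ for all $x$.

(ii) $\beta_d=O(d^{-\alpha})$ for some $\alpha>0$.

Any continuous stationary kernel on a Euclidean domain satisfies (i) after rescaling, with $\sigma^2$ then the ratio of noise to prior variance. Section 5 verifies (ii) for Matérn kernels of every smoothness and dimension.

### 3.1 The Limiting Covariance

Define

$$c_m=\frac{\sigma^2}{2\pi}\int_{-\pi}^{\pi}\Big(1+4\sigma^2(1+\sigma^2)\sin^2\tfrac{\theta}{2}\Big)^{-m}\,\mathrm d\theta,\qquad \kappa=\frac{1+\sigma^2}{\sigma^2}.\tag{2}$$

Then $c_1=\sigma^2/(1+2\sigma^2)$, and Laplace's method gives $c_m\sim(4\pi\kappa m)^{-1/2}$.

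**Theorem 2.** *Under Assumption 1, let $m=m_d\ge1$ satisfy $\sqrt m\,\beta_d\to0$. Then*

$$\sup_{x,x'\in\mathcal X}\ \mathbb E\left|\frac{\tilde k_m(x,x')}{c_m}-k(x,x')\right|\longrightarrow0 .$$

*The same holds with $\tilde k_m(x,x')$ replaced by its noise part $\sigma^2w_m(x)^\top w_m(x')$.*

With enough data, one sweep therefore brings the error variance below the noise variance, whatever the length-scale. This accounts for the fast start. The theorem also shows that CAGP-GS is inconsistent for every fixed $m$, since its variance tends to $c_m>0$.

### 3.2 The Number of Sweeps

**Theorem 3.** *Under Assumption 1 there are $c,C>0$ such that, for all $d,m\ge1$,*

$$c\,\big(\beta_d+m^{-1/2}\big)\ \le\ \sup_{x\in\mathcal X}\mathbb E\,\tilde k_m(x,x)\ \le\ C\,\big(\beta_d+m^{-1/2}\big).$$

*Hence CAGP-GS attains the rate $\beta_d$ of the exact posterior if and only if $m\gtrsim\beta_d^{-2}$.*

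### 3.3 Calibration Outside the Model

Because the limiting error comes from the noise alone, its law does not rely on the prior being correct.

**Corollary 4.** *In the setting of Theorem 2, let $y=f(X)+\zeta$ with $\zeta\sim\mathcal N(0,\sigma^2I)$. Here $f$ is any fixed or random measurable function, and $f$, $X$ and $\zeta$ are independent.*

1. *Uniformly in $f$ and $x$, we have $\mathbb E(\tilde f_m(x)-f(x))^2\ge(1-o(1))\,c_m$.*
2. *Suppose that $A\,k(x,x')-\mathbb E[f(x)f(x')]$ is a positive semidefinite kernel for some $A<\infty$. Then for every finite test set $X'$ with $k(X',X')$ nonsingular,*
$$\tilde k_m(X',X')^{-1/2}\big(\tilde f_m(X')-f(X')\big)\ \Longrightarrow\ \mathcal N(0,I).$$

Part 2 covers every fixed $f\in\mathcal H$, with $A=\|f\|_{\mathcal H}^2$, and so gives exact asymptotic frequentist coverage. For a Matérn prior it also covers Matérn truths of the same or greater smoothness, with any amplitude and length-scale. The noise variance must be correct. This supplies a mechanism for the held-out calibration seen by Hegde et al., although we do not claim that their temperature data meet the hypotheses.

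### 3.4 Why the Limit Is Universal

Gauss–Seidel obeys an energy identity. Once the bias vanishes, the polarised identity becomes a closed recursion for the inner products $w_l^\top w_j$, in which the kernel does not appear. Solving it gives (2), and proves Theorem 2 when $m$ is at most a power of $\log d$.

For larger $m$ we compare the sweep with a normal matrix built from the skew part $L-L^\top$. We show that the relevant spectral measure has a universal Cauchy tail. A matrix concentration argument then shows that every slowly decaying error is almost pure noise, which justifies the comparison.

## 4 AVERAGED GAUSS–SEIDEL

During $m$ sweeps, Gauss–Seidel produces $md$ iterates, one after each coordinate update. CAGP-GS keeps only the last. Their average is

$$v_m^{\mathrm{av}}=\frac1m\Big(v_0+\dots+v_{m-1}+Tv_m\Big),\qquad T=\operatorname{diag}\Big(\frac dd,\frac{d-1}d,\dots,\frac1d\Big).\tag{3}$$

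This is linear in $y$, so it defines a calibrated CAGP. We denote its covariance by $\tilde k_m^{\mathrm{av}}$.

**Theorem 5.** *Under Assumption 1(i) alone, there is a constant $C$, depending only on $\sigma$, such that for all $d,m\ge1$ and every finite $X'$,*

$$\mathbb E\,\bar k(X',X')\ \preceq\ \mathbb E\,\tilde k^{\mathrm{av}}_m(X',X')\ \preceq\ \Big(1+\frac Cm+C\beta_d^{1/3}\Big)\,\mathbb E\,\bar k(X',X').$$

Averaging thus replaces an *additive* error $m^{-1/2}$ by a *relative* error $1/m+\beta_d^{1/3}$. Since $\beta_d\le1$, one sweep is within a constant factor of the exact posterior for every kernel and every $d$.

Iterate averaging is due to Polyak and Juditsky (1992). Dieuleveut and Bach (2016) showed that one averaged pass can attain optimal rates for integrated risk. Theorem 5 concerns repeated passes in a fixed order, holds for every linear combination of predictions, and has a factor tending to one.

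### 4.1 Complexity

**Algorithm 1** (averaged CAGP-GS). The inputs are $G$, $y$, $m$ and $V=k(X',X)$.

1. Set $W_0=L^{-\top}TV^\top$.
2. For $l=1,\dots,m-1$, set $W_l=W_{l-1}+L^{-\top}(V^\top-GW_{l-1})$.
3. Set $W=(W_0+\dots+W_{m-1})/m$.
4. Return the mean $W^\top y$ and the covariance $k(X',X')-VW-W^\top V^\top+W^\top GW$.

Section A.7 verifies that the columns of $W$ are the weights associated with (3). For $d_{\mathrm{test}}\le d$ test points the cost is $O(md^2d_{\mathrm{test}})$, as for CAGP-GS.

## 5 MATÉRN KERNELS

**Corollary 6.** *Let $\mathcal X=[0,1]^n$, let $P$ have a density bounded above and away from zero, and let $k$ be a Matérn kernel with unit amplitude and smoothness $\nu>0$. Then Assumption 1 holds with $\beta_d\asymp d^{-2\nu/(2\nu+n)}$. CAGP-GS attains this rate if and only if*

$$m\gtrsim d^{\,4\nu/(2\nu+n)},$$

*whereas averaged CAGP-GS attains it for every $m\ge1$.*

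When $\nu>n/2$ the threshold exceeds $d$. The synthetic experiment of Hegde et al. has $\nu=3/2$ and $n=2$. In that model CAGP-GS needs order $d^{6/5}$ sweeps, or $d^{16/5}$ operations with dense sweeps. Exact inference needs order $d^3$ operations, and the averaged method needs order $d^2$ per test point.

Their noise level $\sigma=0.1$ gives $c_1\approx0.0098$, and $c_m\approx0.028/\sqrt m$ for large $m$. The floor matters once the data are dense enough for $\beta_d$ to fall below these values.

## 6 CONCLUSION

On large random designs, CAGP-GS reports a rescaled prior covariance, and that report is correct even outside the model. The scale decays only as $m^{-1/2}$. This slowness comes from using the last iterate: the same sweeps, averaged, approach the exact posterior at a rate that does not deteriorate with $d$.

The results have three main limitations. They rely on a random order of the data, and so say nothing about sorted or gridded orders. We have not tracked how the constants depend on $\sigma$. We have also run no experiments, so the practical size of those constants remains to be measured.

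## References

- Berthier, R., Bach, F. and Gaillard, P. (2020). Tight nonparametric convergence rates for stochastic gradient descent under the noiseless linear model. *NeurIPS*.
- Cockayne, J., Ipsen, I., Oates, C. and Reid, T. (2021). Probabilistic iterative methods for linear systems. *JMLR* 22.
- Dieuleveut, A. and Bach, F. (2016). Nonparametric stochastic approximation with large step-sizes. *Ann. Statist.* 44.
- Hegde, D., Adil, M. and Cockayne, J. (2025). Calibrated computation-aware Gaussian processes. *AISTATS*. arXiv:2410.08796.
- Hegde, D., Pförtner, M. and Cockayne, J. (2026). Affine tracing: a new paradigm for probabilistic linear solvers. arXiv:2605.10566.
- Kanagawa, M., Hennig, P., Sejdinovic, D. and Sriperumbudur, B. (2018). Gaussian processes and kernel methods: a review on connections and equivalences. arXiv:1807.02582.
- Lee, C.-P. and Wright, S. (2019). Random permutations fix a worst case for cyclic coordinate descent. *IMA J. Numer. Anal.* 39.
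- Leventhal, D. and Lewis, A. (2010). Randomized methods for linear constraints: convergence rates and conditioning. *Math. Oper. Res.* 35.
- Opper, M. and Vivarelli, F. (1999). General bounds on Bayes errors for regression with Gaussian processes. *NeurIPS* 11.
- Oswald, P. (1994). On the convergence rate of SOR: a worst case estimate. *Computing* 52.
- Oswald, P. and Zhou, W. (2017). Random reordering in SOR-type methods. *Numer. Math.* 135.
- Polyak, B. and Juditsky, A. (1992). Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* 30.
- Stankewitz, B. and Szabó, B. (2024). Contraction rates for conjugate gradient and Lanczos approximate posteriors in Gaussian process regression. arXiv:2406.12678.
- Sun, R. and Ye, Y. (2021). Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. *Math. Program.* 185.
- Tight complexity of randomly permuted coordinate descent (2026). arXiv:2612.09654.
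- Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
- Wenger, J., Pleiss, G., Pförtner, M., Hennig, P. and Cunningham, J. (2022). Posterior and computational uncertainty in Gaussian processes. *NeurIPS*.
- Wu, K., Wenger, J., Jones, H., Pleiss, G. and Gardner, J. (2024). Large-scale Gaussian processes via alternating projection. *AISTATS*.
- Yousef, N. and Sayed, A. (2001). A unified approach to the steady-state and tracking analyses of adaptive filters. *IEEE Trans. Signal Process.* 49.

---

# Supplementary Materials

## A Proofs of Theoretical Results

### A.1 Preliminaries

Write $\beta=\beta_d$, $\ell=\log d$ and $\|u\|_A^2=\langle u,Au\rangle$. Constants $c,C>0$ may change between lines, and never depend on $d$, $m$ or the test points. In statements involving $\ell$ we take $d\ge3$.

Let $\phi_x=k(\cdot,x)$, $\phi_i=\phi_{x_i}$ and $\Phi u=\sum_iu_i\phi_i$. Put $\Sigma=\mathbb E\,\phi_1\phi_1^*$, so that $0\preceq\Sigma\preceq I$. For $\phi\in\mathcal H$ define

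$$w^\star=G^{-1}\Phi^*\phi,\qquad \bar k[\phi]=\|\phi\|^2-\|w^\star\|_G^2=\langle\phi,(I+\Phi\Phi^*/\sigma^2)^{-1}\phi\rangle .$$

Expanding both sides shows that, for all $u,u'\in\mathbb R^d$,

$$\langle\phi-\Phi u,\phi-\Phi u'\rangle+\sigma^2u^\top u'=\bar k[\phi]+(w^\star-u)^\top G(w^\star-u').\tag{A1}$$

For $\phi=\phi_x$ and $u=u'=w(x)$, the left side is the variance (1), split into its bias and noise parts.

Operator convexity of the inverse gives the bound of Opper and Vivarelli (1999):

$$\langle\phi,(I+d\Sigma/\sigma^2)^{-1}\phi\rangle\le\mathbb E\,\bar k[\phi].\tag{A2}$$

In particular $\beta\ge1/(\kappa d)$.

Call $\phi$ *admissible* if $\phi=(\phi_x\pm\phi_{x'})/2$ for some deterministic $x,x'$, which may depend on $d$. Then $\|\phi\|\le1$, and both sides of (A2) are at most $\beta$.

**The weight recursion.** Transposing $N=(I-M^m)G^{-1}$ shows that the weights obey $w_{l+1}=w_l+L^{-\top}(k_x-Gw_l)$. Reversing the labels of the data exchanges $L^\top$ and $L$, and preserves the law of the design. We may therefore study

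$$w_0=0,\qquad w_{l+1}=w_l+L^{-1}(\Phi^*\phi-Gw_l).$$

Put $r_l=\phi-\Phi w_l$ and $g_l=G^{1/2}(w^\star-w_l)$. By (A1),

$$\tilde k_l[\phi]:=\|r_l\|^2+\sigma^2\|w_l\|^2=\bar k[\phi]+\|g_l\|^2.\tag{A3}$$

We have $g_{l+1}=\mathcal Mg_l$, where $\mathcal M=I-G^{1/2}L^{-1}G^{1/2}$. Since $L+L^\top-G=(1+\sigma^2)I$, direct multiplication gives the energy identity

$$I-\mathcal M^\top\mathcal M=(1+\sigma^2)(I-\mathcal M)^\top G^{-1}(I-\mathcal M).\tag{A4}$$

Thus $\mathcal M$ is a contraction, and $\tilde k_l[\phi]\le\|\phi\|^2$.

**One pass.** Let $\gamma\in\mathbb C$ satisfy $\operatorname{Re}(1/\gamma)\ge1$, and complexify $\mathcal H$ if necessary. Define

$$\Pi_\gamma=(I-\gamma\phi_d\phi_d^*)\cdots(I-\gamma\phi_1\phi_1^*),\qquad B=I-\gamma\Sigma,\qquad a=2\operatorname{Re}\gamma-|\gamma|^2 .$$

Then $|\gamma|^2\le a\le1$, and $a\ge\gamma$ when $\gamma$ is real. For $\lambda\in[0,1]$ we have $|1-\gamma\lambda|^{2i}\le(1-a\lambda)^i\le(1+ai\lambda)^{-1}$. Hence (A2) gives, for admissible $\phi$ and $0\le i\le d$,

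$$\|B^i\phi\|^2\le b_i:=\min\{1,\ \kappa\beta d/(ai)\}.\tag{A5}$$

**Lemma A.1.** *The operator $\Pi_\gamma$ is a contraction. Let $h_0$ be deterministic, let $h_i=(I-\gamma\phi_i\phi_i^*)h_{i-1}$, and put $E_i=\mathbb E\|h_i\|^2$. Then, for $j\le d$, we have $\mathbb Eh_j=B^jh_0$ and*

$$\mathbb E\|h_j-B^jh_0\|^2\le\frac{|\gamma|^2}{a}\sum_{i=1}^jb_{j-i}\,(E_{i-1}-E_i).\tag{A6}$$

*For admissible $\phi$, moreover, $\mathbb E\|\Pi_\gamma\phi\|^2\le C\beta\ell/a$.*

*Proof.* Each step satisfies $\|h_{i-1}\|^2-\|h_i\|^2=a|\langle\phi_i,h_{i-1}\rangle|^2$, so $\Pi_\gamma$ is a contraction. Also

$$h_j-B^jh_0=-\gamma\sum_{i\le j}B^{j-i}(\phi_i\phi_i^*-\Sigma)h_{i-1}.$$

The summands are martingale differences. By (A5), the $i$th contributes at most $|\gamma|^2b_{j-i}\,\mathbb E|\langle\phi_i,h_{i-1}\rangle|^2$ to the second moment. This proves (A6).

Now take $h_0=\phi$ and $2j\le d$. Splitting the sum in (A6) at $j$ gives $E_{2j}\le2b_j+(E_j-E_{2j})$. Therefore

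$$2jE_{2j}\le jE_j+2\kappa\beta d/a .$$

Iterate this over powers of two. Since $E_i$ is nonincreasing and $1/d\le\kappa\beta$, the last claim follows. ∎

### A.2 Few Sweeps

**Lemma A.2.** *For admissible $\phi$ and all $m\ge1$,*

$$\mathbb E\sum_{l=1}^m\|r_l\|^2\le Cm^4\beta\ell,\qquad \mathbb E\big|\sigma^2\|w_m\|^2-c_m\|\phi\|^2\big|\le Cm^4\sqrt{\beta\ell}.$$

*Proof.* **Bias.** Let $r_{l,i}$ be the residual after $i$ coordinate updates in sweep $l$, so that $r_{l,0}=r_{l-1}$ and $r_{l,d}=r_l$. The $i$th update reads

$$r_{l,i}=r_{l,i-1}-(w_{l,i}-w_{l-1,i})\phi_i,\qquad\langle\phi_i,r_{l,i}\rangle=\sigma^2w_{l,i},$$

where $w_{l,i}$ is the $i$th entry of $w_l$.

For $|z|<1$ put $\hat r_i=\sum_{l\ge1}z^{l-1}r_{l,i}$. Eliminating the generating function of the weights gives

$$\hat r_i=(I-\gamma\phi_i\phi_i^*)\hat r_{i-1},\qquad \gamma=\frac{1-z}{\sigma^2+1-z}.$$

Here $\operatorname{Re}(1/\gamma)=1+\sigma^2\operatorname{Re}\frac1{1-z}\ge1$. Since $\hat r_0=\phi+z\hat r_d$,

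$$\sum_{l\ge1}z^{l-1}r_l=(I-z\Pi_\gamma)^{-1}\Pi_\gamma\phi .$$

On the circle $|z|=m/(m+1)$ the inverse has norm at most $m+1$, and $a\ge|\gamma|^2\ge c/m^2$. Also $|z|^{2(l-1)}\ge e^{-2}$ for $l\le m$. Parseval's identity and Lemma A.1 now give the first bound.

**Noise.** Put $A_{lj}=w_l^\top w_j$, which vanishes if either index is zero. For $l,j\ge1$ put

$$F_{lj}=\langle r_{l-1},r_{j-1}\rangle-\langle r_l,r_j\rangle .$$

Apply (A4) to the pair $g_{l-1},g_{j-1}$, and use (A1). This yields

$$\sigma^2(A_{lj}-A_{l-1,j-1})+(1+\sigma^2)(A_{lj}-A_{l-1,j}-A_{l,j-1}+A_{l-1,j-1})=F_{lj}.$$

So the series $\sum_{l,j\ge1}A_{lj}z^{l-1}z'^{\,j-1}$ equals the corresponding series for $F$ divided by

$$\Gamma(z,z')=\sigma^2(1-zz')+(1+\sigma^2)(1-z)(1-z').$$

To expand $1/\Gamma$, let $q=1/\kappa$ and consider the negative binomial probabilities

$$p_l(i)=\binom{l+i-1}{i}q^i(1-q)^l,\qquad i\ge0 .$$

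They satisfy $\sum_{l\ge1}z^{l-1}p_l(i)=(1-q)q^i\big(1-(1-q)z\big)^{-i-1}$. Summing a geometric series in $i$ gives

$$\sum_{l,j\ge1}\langle p_l,p_j\rangle z^{l-1}z'^{\,j-1}=\frac{(1-q)^2}{(1-(1-q)z)(1-(1-q)z')-q^2}=\frac1{\Gamma(z,z')}.$$

Consequently

$$\sigma^2\|w_m\|^2=\sum_{l,j=1}^mF_{lj}\;\sigma^2\langle p_{m+1-l},p_{m+1-j}\rangle .$$

The Fourier transform of $p_l$ is $\big((1-q)/(1-qe^{\mathrm i\theta})\big)^l$. Parseval's identity therefore gives $\sigma^2\|p_l\|^2=c_l\le1$.

Finally, $r_0=\phi$ and every $\|r_l\|\le1$. Hence $F_{11}-\|\phi\|^2$, and each other $F_{lj}$ in the sum, is at most $2\max_{1\le i\le m}\|r_i\|$ in absolute value. The second bound now follows from the first. ∎

### A.3 A Cauchy Law for the Skew Part

Put $S=L-L^\top$ and $J=G^{-1/2}SG^{-1/2}$. Let $\mu$ be the spectral measure of $(J^\top J)^{1/2}$ associated with the vector $g_0$. Its total mass is $\|g_0\|^2=\|\phi\|^2-\bar k[\phi]$. Define

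$$\mathcal I(t)=\int\frac{t^2\omega^2}{1+t^2\omega^2}\,\mu(\mathrm d\omega).$$

**Lemma A.3.** *For admissible $\phi$, all large $d$ and all $t>0$,*

$$\mathbb E\big|\mathcal I(t)-t\|\phi\|^2\big|\le C(t^2+\beta).$$

*Proof.* Let $t_0=\min(1/2,\sigma^2)$. The claim is trivial for $t>t_0$. Since $\mathcal I$ is nondecreasing, the case $t<\beta$ follows from the case $t=\beta$. So assume that $\beta\le t\le t_0$.

**Reduction to one pass.** Let $u=(G+tS)^{-1}\Phi^*\phi$ and $s_i=\sum_{j\le i}u_j\phi_j$. Because $J$ is skew,

$$\langle\phi,s_d\rangle=g_0^\top(I+tJ)^{-1}g_0=\|g_0\|^2-\mathcal I(t).$$

Put $\xi_i=\phi-(1-t)s_d-2ts_i$. Since $(Su)_i=\langle\phi_i,s_{i-1}+s_i-s_d\rangle$, row $i$ of the system for $u$ reads $(\sigma^2+t)u_i=\langle\phi_i,\xi_{i-1}\rangle$. Thus $\xi_d=\Pi_\gamma\xi_0$, with

$$\gamma=\frac{2t}{\sigma^2+t},\qquad \frac t{\sigma^2}\le\gamma\le\min\Big(1,\frac{2t}{\sigma^2}\Big).$$

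We also have $(1+t)\xi_0-(1-t)\xi_d=2t\phi$. Setting $\rho=(1-t)/(1+t)$ and $R=(I-\rho\Pi_\gamma)^{-1}$, we get $\xi_0=(1-\rho)R\phi$. Taking the inner product with $\phi$ and rearranging,

$$\mathcal I(t)+\bar k[\phi]=\frac{t}{1+t}\|\phi\|^2+\frac{2t}{1-t^2}\big(\langle\phi,R\phi\rangle-\|\phi\|^2\big).\tag{A7}$$

It suffices to bound the last bracket in $L^1$ by $C(t+\beta/t)$.

**The mean.** Let $\bar\Pi=B^d$, $\bar R=(I-\rho\bar\Pi)^{-1}$ and $h_0=\bar R\phi=\phi+\rho\bar\Pi\bar R\phi$. We have $0\preceq\bar\Pi\preceq(I+\gamma d\Sigma)^{-1}$ and $1-\rho\ge t$. All these operators are functions of $\Sigma$, so

$$0\preceq\bar\Pi\bar R\preceq\big((1-\rho)I+\gamma d\Sigma\big)^{-1}\preceq t^{-1}(I+d\Sigma/\sigma^2)^{-1}.$$

By (A2),

$$0\le\langle\phi,h_0\rangle-\|\phi\|^2\le\langle\phi,\bar\Pi\bar R\phi\rangle\le\beta/t,\qquad\|h_0\|\le1+\sqrt\beta/t.\tag{A8}$$

**The fluctuation.** Let $\Delta=\Pi_\gamma-\bar\Pi$, and apply Lemma A.1 starting from $h_0$. First,

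$$E_0-E_d\le\|h_0\|^2-\|\bar\Pi h_0\|^2\le2\langle h_0,(I-\bar\Pi)h_0\rangle\le2\langle\phi,h_0\rangle\le4 .$$

So (A6) bounds the variance of every $h_j$ by $4\gamma$. For $j=\lceil d/2\rceil$ it follows that

$$E_j-E_d\le4\gamma+\langle h_0,\bar\Pi(I-\bar\Pi)h_0\rangle\le4\gamma+\beta/t,$$

where we used $(I-\bar\Pi)\bar R\preceq I$ and (A8). Now apply (A6) at time $d$ and split its sum at $j$. Since $b_{d-j}\le3\kappa\beta/\gamma$,

$$\mathbb E\|\Delta h_0\|^2\le\gamma\,\big(12\kappa\beta/\gamma+4\gamma+\beta/t\big)\le C(\beta+t^2).$$

The same bound holds for $\Delta^*h_0$, because $\Delta^*$ has the same law as $\Delta$.

The resolvent identity gives

$$\langle\phi,R\phi\rangle=\langle\phi,h_0\rangle+\rho\langle h_0,\Delta h_0\rangle+\rho^2\langle\Delta^*h_0,R\,\Delta h_0\rangle .$$

By (A8), the bound $\|R\|\le1/t$ and Cauchy–Schwarz, the right side is within $C(t+\beta/t)$ of $\|\phi\|^2$ in $L^1$. ∎

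### A.4 Slow Errors Are Noise

Let $Q=KG^{-1}=I-\sigma^2G^{-1}$. If $g=G^{1/2}v$, then $\|Q^{1/2}g\|=\|\Phi v\|$. Thus $Q$ measures the bias part of an error.

**Lemma A.4.** *Under Assumption 1 and for large $d$, with probability at least $1-Cd^{-2}$, every $g\in\mathbb R^d$ satisfies*

$$\|Q^{1/2}g\|^2\le\frac C\ell\|g\|^2+C\ell^6\big(\|g\|^2-\|\mathcal Mg\|^2\big).\tag{A9}$$

*Proof.* We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). Let $Z_i$ be independent centred $d_1\times d_2$ matrices with $\|Z_i\|\le b$, and let $v$ bound both $\|\sum\mathbb EZ_iZ_i^\top\|$ and $\|\sum\mathbb EZ_i^\top Z_i\|$. Then

$$\Pr\Big(\big\|\textstyle\sum Z_i\big\|\ge s\Big)\le(d_1+d_2)\exp\Big(-\dfrac{s^2/2}{v+bs/3}\Big).$$

When $d_1,d_2\le d$, it follows that $\|\sum Z_i\|\le C(\sqrt{v\ell}+b\ell)$ except with probability $d^{-7}$.

**Step 1: the diagonal of $Q$.** We have $Q_{ii}=\bar k(x_i,x_i)/\sigma^2$. Fix $i$, and form $\lceil4/\alpha\rceil$ disjoint groups of other points, each of size $d'\asymp d$. The posterior variance at $x_i$ is at most the variance given any one group. Given $x_i$ the groups are independent, so Markov's inequality gives

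$$\Pr(Q_{ii}>\ell^{-2})\le(\ell^2\beta_{d'}/\sigma^2)^{\lceil4/\alpha\rceil}\le Cd^{-3}.$$

We may therefore condition on a design with $\max_iQ_{ii}\le\ell^{-2}$.

**Step 2: random times.** Draw $\tau_1,\dots,\tau_d$ independently and uniformly from $[0,1)$, and sweep in order of increasing $\tau_i$. The reordered design has the original law, and (A9) is unaffected by relabelling. So we may take $L_{ij}=G_{ij}\mathbf 1\{\tau_j\le\tau_i\}$.

Choose $p_*$ with $d^4\le2^{p_*}<2d^4$. Except with probability $d^{-2}$, the times lie in distinct dyadic intervals of length $2^{-p_*}$. For a dyadic interval $U$, let $U^-$ and $U^+$ be its left and right halves, and let $P_U$ project onto the coordinates with $\tau_i\in U$. The dyadic splitting of a triangular matrix, as in Oswald (1994), is

$$L=(1+\sigma^2)I+\sum_{0\le p<p_*}\ \sum_{|U|=2^{-p}}P_{U^+}KP_{U^-}.$$

Write $K=\sum_j\lambda_jq_jq_j^\top$ with orthonormal $q_j$, so that $\sum_j\lambda_jq_j(i)^2=1$ for each $i$. Let $K_p$ retain the terms with $\lambda_j\le2^p\ell^2$. Let $L^{\mathrm{lo}}$ be given by the display above, with $K$ replaced by $K_p$ at level $p$.

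**Step 3: small eigenvalues.** The sum at level $p$ is block diagonal, so its norm is at most $\max_U\|P_UK_pP_U\|$. Let $z_i$ be the columns of $K_p^{1/2}$, which have norm at most one. Then

$$\|P_UK_pP_U\|=\Big\|\sum_i\mathbf 1\{\tau_i\in U\}z_iz_i^\top\Big\|.$$

This sum has mean $2^{-p}K_p\preceq\ell^2I$. Apply Bernstein's inequality with $b=1$ and $v=\ell^2$, and take a union bound over the fewer than $2d^4$ intervals. Summing over the $O(\ell)$ levels gives $\|L^{\mathrm{lo}}\|\le C\ell^3$.

**Step 4: large eigenvalues.** For $\lambda_j>\ell^2$ let $N_j=2^{p+1}$, where $p$ is the largest integer with $2^p\ell^2<\lambda_j$. Thus $N_j\le2\lambda_j/\ell^2$. For any $\delta\in\mathbb R^d$,

$$\big((L-L^{\mathrm{lo}})\delta\big)_i=\sum_{j:\lambda_j>\ell^2}q_j(i)F_j(\tau_i),$$

where $F_j$ is a linear combination of indicators of right halves $U^+$ of length at least $1/N_j$. So $F_j$ is constant on each of $N_j$ equal cells, and it vanishes on the first cell.

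Let $\chi_{js}$, for $1\le s<N_j$, be an orthonormal basis in $L^2[0,1)$ of the mean-zero step functions on these cells. Then $\sum_s\chi_{js}^2\equiv N_j-1$. Write $F_j=\bar F_j+\sum_s\theta_{js}\chi_{js}$, with $\bar F_j$ constant. Evaluating at zero gives $\bar F_j^2\le N_j\sum_s\theta_{js}^2$, and therefore

$$\Big\|G^{-1/2}\sum_j\bar F_jq_j\Big\|^2\le\frac{2\|\theta\|^2}{\ell^2}.$$

Let $\Psi$ be the matrix with entries $\Psi_{i,(j,s)}=q_j(i)\chi_{js}(\tau_i)$. We have shown that

$$G^{-1/2}L\delta=G^{-1/2}\Psi\theta+g',\qquad\|g'\|\le C\ell^3\|\delta\|+\sqrt2\,\|\theta\|/\ell.\tag{A10}$$

The matrix $\Psi$ does not depend on $\delta$, and it has at most $2d/\ell^2$ columns. Its rows $\Psi_i^\top$ are independent and centred, with $\|\Psi_i\|^2\le2/\ell^2$ and $\mathbb E\Psi^\top\Psi=I$.

Apply Bernstein's inequality to the summands $\Psi_i\Psi_i^\top-\mathbb E\Psi_i\Psi_i^\top$, and again to the summands $Q^{1/2}e_i\Psi_i^\top$. Using Step 1 for the second sum, we may take $b=v=2/\ell^2$ in both cases. Hence

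$$\|\Psi^\top\Psi-I\|\le C\ell^{-1/2},\qquad\|Q^{1/2}\Psi\|\le C\ell^{-1/2}.\tag{A11}$$

**Step 5: conclusion.** Given $g$, put $\delta=L^{-1}G^{1/2}g$. The left side of (A10) is then $g$, and (A4) gives

$$\|g\|^2-\|\mathcal Mg\|^2=(1+\sigma^2)\|\delta\|^2 .$$

By (A11), for large $d$,

$$\sigma^2\|G^{-1/2}\Psi\theta\|^2=\|\Psi\theta\|^2-\|Q^{1/2}\Psi\theta\|^2\ge\|\theta\|^2/4 .$$

With (A10) this gives $\|\theta\|\le C(\|g\|+\ell^3\|\delta\|)$. Since $Q$ commutes with $G$, (A10) and (A11) then give

$$\|Q^{1/2}g\|\le C\ell^{-1/2}\|\theta\|+\|g'\|\le C\ell^{-1/2}\|g\|+C\ell^3\|\delta\|.$$

Squaring proves (A9). ∎

### A.5 Many Sweeps

**Lemma A.5.** *Under Assumption 1, let $\phi$ be admissible, $d$ large and $m\ge\ell^{25}$. Then $\mathbb E\|g_m\|^2\le C(m^{-1/2}+\beta)$. If in addition $\sqrt m\beta\to0$, then*

$$\mathbb E\Big|\sqrt m\,\|g_m\|^2-\frac{\|\phi\|^2}{\sqrt{4\pi\kappa}}\Big|\to0,\qquad\sqrt m\;\mathbb E\|r_m\|^2\to0 .$$

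*Proof.* **Step 1: a normal model.** From $2L=G+(1+\sigma^2)I+S$ and $G^{-1/2}LG^{-1/2}(g_l-g_{l+1})=g_l$ we obtain

$$(\kappa+1+J)g_{l+1}=(\kappa-1+J)g_l+\kappa Q(g_{l+1}-g_l).$$

Dropping the last term defines $g^\circ_l=\mathcal M_0^lg_0$, where $\mathcal M_0=(\kappa+1+J)^{-1}(\kappa-1+J)$. Because $J$ is skew,

$$\|g_l^\circ\|^2=\int\Big(1-\frac{4\kappa}{(\kappa+1)^2+\omega^2}\Big)^l\mu(\mathrm d\omega).\tag{A12}$$

For $l\ge1$, the inequality $(1-x)^l\le1/(1+lx)$ bounds the integrand by $C/l+\omega^2/(\omega^2+4\kappa l)$. Lemma A.3 therefore gives

$$\mathbb E\|g_l^\circ\|^2\le C(l^{-1/2}+\beta).\tag{A13}$$

**Step 2: comparison.** Put $D_l=g_l-g_l^\circ$. Subtracting the two recursions and taking generating functions,

$$\sum_{l\ge1}z^lD_l=\kappa\Big(\kappa+\frac{1+z}{1-z}+J\Big)^{-1}\sum_{l\ge0}z^lQg_l\;-\;\kappa\sum_{l\ge0}z^l\mathcal M_0^l(\kappa+1+J)^{-1}Qg_0 .$$

The multiplier in the first term is analytic in the unit disc. It has norm at most one there, since $\operatorname{Re}\frac{1+z}{1-z}\ge0$. By the spectral theorem, the squared norms of the coefficients of the second term sum to $\kappa\|Qg_0\|^2/4$.

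Coefficients up to order $N$ depend only on $Qg_0,\dots,Qg_N$. Truncating the input series and applying Parseval's identity gives

$$\sum_{l\le N}\|D_l\|^2\le2\sum_{l\le N}\|Qg_l\|^2+\kappa/2 .$$

On the event of Lemma A.4, the last term of (A9) telescopes. The right side is then at most $(C/\ell)\sum_{l\le N}\|g_l\|^2+C\ell^6$. Use $\|g_l\|^2\le2\|g_l^\circ\|^2+2\|D_l\|^2$, and absorb the terms in $D_l$ on the left.

Off that event we have $\|D_l\|\le2$, and its complement has probability at most $Cd^{-2}\le C\beta/\ell$. With (A13) we conclude that

$$\mathbb E\sum_{l\le N}\|D_l\|^2\le\frac C\ell\big(\sqrt N+N\beta\big)+C\ell^6.\tag{A14}$$

As $\|g_l\|$ is nonincreasing, $\|g_m\|^2\le m^{-1}\sum_{l=1}^m\|g_l\|^2$. So (A13) and (A14) prove the first claim. From now on assume that $\sqrt m\beta\to0$.

**Step 3: asymptotics of the model.** Put $\eta=\sqrt m/\omega\in(0,\infty]$. We claim that

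$$\sqrt m\int F(\eta)\,\mu(\mathrm d\omega)-\frac{2\|\phi\|^2}{\pi}\int_0^\infty F(\eta)\,\mathrm d\eta\ \to\ 0\quad\text{in }L^1\tag{A15}$$

whenever $(1+\eta^2)F(\eta)$ extends continuously to $[0,\infty]$.

For $F=\tau^2/(\tau^2+\eta^2)$ with $\tau>0$, this is Lemma A.3 at $t=\tau/\sqrt m$. The case $\tau=1$ also shows that the left side of (A15) has $L^1$ norm at most $C\sup(1+\eta^2)|F|$ for any $F$.

It remains to check that the functions $(1+\eta^2)/(\tau^2+\eta^2)$ span a dense subspace of $C[0,\infty]$. Differentiating in $\tau^2$ at $\tau=1$ shows that their closed span contains every nonnegative power of $(1+\eta^2)^{-1}$. The Weierstrass theorem gives density, which proves (A15).

Now fix $s>0$, and let $F_m$ be the integrand of (A12) with $l=\lfloor sm\rfloor$. As a function of $\eta$, it converges locally uniformly to $F=e^{-4\kappa s\eta^2}$. On $\{\eta^2\le m\}$ both functions are at most $e^{-cs\eta^2}$ for large $m$, so $(1+\eta^2)|F_m-F|\to0$ uniformly there. On $\{\eta^2>m\}$ both are at most $e^{-csm}$. Hence (A15) gives

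$$\sqrt m\,\|g^\circ_{\lfloor sm\rfloor}\|^2-\frac{\|\phi\|^2}{\sqrt{4\pi\kappa s}}\to0\quad\text{in }L^1.\tag{A16}$$

**Step 4: transfer to Gauss–Seidel.** Fix $\varepsilon\in(0,1/2)$. Both $\|g_l\|$ and $\|g_l^\circ\|$ are nonincreasing, so

$$\|g^\circ_{\lfloor(1+\varepsilon)m\rfloor}\|-\min_{m\le l\le(1+\varepsilon)m}\|D_l\|\ \le\ \|g_m\|\ \le\ \|g^\circ_{\lfloor(1-\varepsilon)m\rfloor}\|+\min_{(1-\varepsilon)m\le l\le m}\|D_l\|.$$

By (A14) with $N=2m$, each minimum has second moment $o(m^{-1/2})$. Multiply by $m^{1/4}$, apply (A16), and then let $\varepsilon\to0$. This shows that

$$m^{1/4}\|g_m\|-(4\pi\kappa)^{-1/4}\|\phi\|\to0\quad\text{in }L^2,$$

which gives the second claim.

**Step 5: the bias.** We have $r_m=(\phi-\Phi w^\star)+\Phi(w^\star-w_m)$, so

$$\|r_m\|^2\le2\bar k[\phi]+2\|Q^{1/2}g_m\|^2 .$$

To apply (A9) we need the energy lost in a single sweep. Put $\nabla_l=g_l-g_{l+1}=\mathcal M^l\nabla_0$. By (A4),

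$$\|g_l\|^2-\|g_{l+1}\|^2=\kappa\|(I-Q)^{1/2}\nabla_l\|^2 .$$

On the event of Lemma A.4, applying (A9) to $\nabla_l$ gives, for large $d$,

$$\tfrac12\|\nabla_l\|^2\le\big(\|g_l\|^2-\|g_{l+1}\|^2\big)+C\ell^6\big(\|\nabla_l\|^2-\|\nabla_{l+1}\|^2\big).$$

Sum over $l$ and use that $\|\nabla_l\|$ is nonincreasing. This gives $\|\nabla_m\|^2\le C\ell^6/m$, and hence $\|g_m\|^2-\|g_{m+1}\|^2\le C\ell^6/m$.

Now apply (A9) to $g_m$, and use $\|r_m\|\le1$ off the event:

$$\mathbb E\|r_m\|^2\le2\beta+\frac C\ell\,\mathbb E\|g_m\|^2+\frac{C\ell^{12}}m+\frac C{d^2}=o(m^{-1/2}).\qquad∎$$

### A.6 Proofs of the Results in Section 3

*Proof of Theorem 2.* By (2), $c_m\asymp m^{-1/2}$ for $m\ge1$. Let $\phi$ be any sequence of admissible vectors, and split the sequence according to whether $m<\ell^{25}$.

When $m<\ell^{25}$, Assumption 1(ii) makes both bounds in Lemma A.2 of order $o(c_m)$. When $m\ge\ell^{25}$, use Lemma A.5, together with $c_m\sim(4\pi\kappa m)^{-1/2}$ and $\mathbb E\bar k[\phi]\le\beta=o(c_m)$. In both cases (A3) gives

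$$\mathbb E\|r_m\|^2=o(c_m),\qquad\mathbb E\big|\tilde k_m[\phi]-c_m\|\phi\|^2\big|=o(c_m).\tag{A17}$$

The second estimate therefore also holds with $\sigma^2\|w_m\|^2$ in place of $\tilde k_m[\phi]$. Both quantities are quadratic forms in $\phi$. Subtracting their values at $(\phi_x+\phi_{x'})/2$ and $(\phi_x-\phi_{x'})/2$ gives the two stated limits. These are uniform because $x$ and $x'$ were allowed to depend on $d$. ∎

*Proof of Theorem 3.* For large $d$, the upper bound follows from (A3), using Lemma A.2 when $m<\ell^{25}$ and Lemma A.5 otherwise. For bounded $d$ we have $\tilde k_m(x,x)\le1\le C\beta$.

Suppose that the lower bound fails. Then $\sup_x\mathbb E\tilde k_m(x,x)=o(\beta+m^{-1/2})$ along some sequence of pairs $(d,m)$. The left side is at least $\beta$, so $\sqrt m\beta\to0$, and in particular $d\to\infty$. By (A17) the left side is then $(1+o(1))c_m\asymp m^{-1/2}$, a contradiction. ∎

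*Proof of Corollary 4.* Write

$$\tilde f_m(x)-f(x)=\big(w_m(x)^\top f(X)-f(x)\big)+w_m(x)^\top\zeta .$$

Given $X$ and $f$, the second term is a centred Gaussian process with covariance $\sigma^2w_m(x)^\top w_m(x')$. Part 1 follows from Theorem 2.

Under the hypothesis of part 2, the first term has second moment at most $A\|\phi_x-\Phi w_m(x)\|^2$ given $X$. By (A17) it is $o_P(\sqrt{c_m})$. By Theorem 2, the second term divided by $\sqrt{c_m}$ converges in law on $X'$ to $\mathcal N(0,k(X',X'))$, and $\tilde k_m(X',X')/c_m\to k(X',X')$ in probability. Slutsky's lemma completes the proof. ∎

### A.7 Proof of Theorem 5

It suffices to compare quadratic forms at an arbitrary $\phi\in\mathcal H$. The lower bound is immediate from (A1).

**Step 1: a deterministic bound.** Let $v^\star=G^{-1}y$. Equation (3) gives

$$v^\star-v_m^{\mathrm{av}}=(I-TL^{-1}G)\,\frac1m\sum_{l<m}M^lv^\star .$$

Transposing, the weights satisfy

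$$w^\star-w^{\mathrm{av}}=\frac1m\sum_{l<m}(I-L^{-\top}G)^l\,\big(w^\star-L^{-\top}T\Phi^*\phi\big).$$

These are the weights computed by Algorithm 1.

Reverse the labels as before, so that $L^\top$ becomes $L$ and $T$ becomes $\operatorname{diag}(i/d)$. For any $u\in\mathbb R^d$,

$$w^\star-L^{-1}T\Phi^*\phi=(w^\star-u)+(I-M)G^{-1}(Lu-T\Phi^*\phi).$$

The second term telescopes in the sum over $l$, and $M$ is a contraction for $\|\cdot\|_G$. Hence

$$\|w^\star-w^{\mathrm{av}}\|_G\le\|w^\star-u\|_G+\frac{2}{m\sigma}\,\|Lu-T\Phi^*\phi\|.\tag{A18}$$

**Step 2: a comparison vector.** Fix $\gamma\in(0,1]$. Put $\psi=(d\Sigma+\sigma^2I)^{-1}\phi$ and $A=d\|\psi\|_\Sigma^2$. By (A2),

$$\sigma^4\|\psi\|^2+\sigma^2A=\sigma^2\langle\phi,\psi\rangle\le\mathbb E\bar k[\phi].\tag{A19}$$

Starting from $\xi_0=0$, define

$$u_i=\langle\phi_i,\psi+\gamma\xi_{i-1}\rangle,\qquad\xi_i=\xi_{i-1}+\Sigma\psi-u_i\phi_i .$$

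Then $\xi_i=B\xi_{i-1}-(u_i\phi_i-\mathbb E[u_i\phi_i\mid x_1,\dots,x_{i-1}])$. It follows that $\mathbb E\xi_i=0$ and

$$\mathbb Eu_i^2=\|\psi\|_\Sigma^2+\gamma^2\,\mathbb E\|\xi_{i-1}\|_\Sigma^2 .$$

Put $Z=\sum_{i\le d}\mathbb E\|\xi_{i-1}\|_\Sigma^2$. Since $\Sigma\psi=\mathbb E[u_i\phi_i]$, expanding the square gives

$$\mathbb E\|\xi_i\|^2\le\mathbb E\|\xi_{i-1}\|^2-2\gamma\,\mathbb E\|\xi_{i-1}\|_\Sigma^2+\mathbb Eu_i^2 .$$

Summing over $i$ yields $0\le A-(2\gamma-\gamma^2)Z$, so $Z\le A/\gamma$.

Next use the martingale representation of $\xi_d$ and (A5). Since $b_i\le\sqrt{\kappa\beta d/(\gamma i)}$ for $i\ge1$, and $1/d\le\kappa\beta$,

$$\mathbb E\|\xi_d\|^2\le\sum_{i\le d}b_{d-i}\,\mathbb Eu_i^2\le\frac Ad\sum_{i=0}^{d-1}b_i+\gamma^2Z\le CA\big(\sqrt{\beta/\gamma}+\gamma\big).$$

**Step 3: the two terms in (A18).** We have $\phi-\Phi u=\sigma^2\psi+\xi_d$ and $\mathbb E\|u\|^2=A+\gamma^2Z$. So (A1) and (A19) give

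$$\mathbb E\|w^\star-u\|_G^2\le\mathbb E\|\xi_d\|^2+\sigma^2\gamma^2Z\le CA\big(\sqrt{\beta/\gamma}+\gamma\big).$$

For the second term, substitute $\phi=d\Sigma\psi+\sigma^2\psi$ and $\sum_{j<i}u_j\phi_j=(i-1)\Sigma\psi-\xi_{i-1}$. This gives

$$(T\Phi^*\phi-Lu)_i=\Big\langle\phi_i,\ \big(1-(1+\sigma^2)\gamma\big)\xi_{i-1}+\big(\Sigma+\tfrac id\sigma^2-1-\sigma^2\big)\psi\Big\rangle .$$

As $\phi_i$ is independent of $\xi_{i-1}$, it follows that

$$\mathbb E\|Lu-T\Phi^*\phi\|^2\le(1+\sigma^2)^2(Z+A)\le CA/\gamma .$$

Combining these bounds with (A18) and (A19),

$$\mathbb E\|w^\star-w^{\mathrm{av}}\|_G^2\le C\Big(\gamma+\sqrt{\beta/\gamma}+\frac1{m^2\gamma}\Big)\,\mathbb E\bar k[\phi].$$

Every constant in this proof depends only on $\sigma$. Take $\gamma=\max(1/m,\beta^{1/3})$ and apply (A1). ∎

### A.8 Proof of Corollary 6

Take $\gamma=0$ in the definition of $u$ above, so that $u_i=\langle\phi_i,\psi\rangle$. Then $\xi_d$ is a sum of independent centred terms, and $\mathbb E\|\xi_d\|^2\le A$. So (A1) gives $\mathbb E\bar k[\phi]\le\kappa\sigma^2\langle\phi,\psi\rangle$. Together with (A2), and writing $s=d/\sigma^2$,

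$$\mathbb E\bar k(x,x)\asymp\langle\phi_x,(I+s\Sigma)^{-1}\phi_x\rangle=\sup_{h\ne0}\frac{h(x)^2}{\|h\|_{\mathcal H}^2+s\|h\|_{L^2(P)}^2}.$$

The Matérn space $\mathcal H$ is the Sobolev space of order $\nu+n/2$ on the cube, with an equivalent norm (Kanagawa et al., 2018). With $\vartheta=n/(2\nu+n)$, the Gagliardo–Nirenberg inequality states that

$$\|h\|_\infty\le C\|h\|_{\mathcal H}^{\vartheta}\,\|h\|_{L^2}^{1-\vartheta}.$$

So the supremum is at most $Cs^{\vartheta-1}$.

Conversely, take a smooth bump of height one and width $\varepsilon=d^{-1/(2\nu+n)}$ centred at $x$. It satisfies $\|h\|_{\mathcal H}^2+s\|h\|_{L^2(P)}^2\le C\varepsilon^{-2\nu}$. Hence $\mathbb E\bar k(x,x)\asymp d^{-2\nu/(2\nu+n)}$ uniformly in $x$. The remaining claims follow from Theorems 3 and 5. ∎
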